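\documentclass[final,1p,times,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{assumptionA}{Assumption (A)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}_\alpha}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\biboptions{square,numbers}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Equivalence and singularity of harmonizable stable fields on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two real harmonizable symmetric stable random fields with indices in $(0,2)$, both stationary or both with stationary increments, on a bounded subset of $\R^d$ with non-empty interior. The first field is assumed to have a spectral density which at high frequencies is comparable to a moderately varying weight, for instance a power of $|x|$. The control measure of the second field is arbitrary. We prove that the two laws are either equivalent or mutually singular, and we decide between these cases by an explicit integral test. Unlike for Gaussian fields, the answer does not depend on the domain. If the second field has a density dominated by the same weight at high frequencies, equivalence holds exactly when the indices have a common value $\alpha$ and the normalized high-frequency difference of the densities lies in the Sobolev space $H^{-\alpha/2}(\R^d)$. As applications, we find the microergodic parameters of harmonizable stable Mat\'ern fields, prove a stable version of Cheridito's theorem, and determine which Riemann sums of mesh at most one for a real harmonizable fractional stable motion are equivalent to it.
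\end{abstract}

\begin{keyword}
equivalence of measures \sep fixed-domain asymptotics \sep fractional stable motion \sep harmonizable process \sep Hellinger distance \sep microergodic parameter \sep non-ergodic statistics \sep stable random field
\end{keyword}

\end{frontmatter}

\section{Introduction}

Two probability measures are called \emph{equivalent} if they have the same null sets, and \emph{mutually singular} if they are carried by disjoint sets. For a random field observed once on a bounded domain, these notions mark the limits of statistical inference. Singular laws can be told apart from one path without error, whereas no sequence of tests separates equivalent laws, however densely the path is sampled. A parameter whose distinct values always give singular laws is called \emph{microergodic} \cite{stein}.

For Gaussian fields the theory is classical. By the Feldman--H\'ajek theorem, two Gaussian laws are equivalent or singular. For spectral densities $f_0,f_1$ with power-like tails, square integrability of $f_1/f_0-1$ at infinity is the standard sufficient condition for equivalence, see \cite{ibragimov,skorokhod} for stationary fields and \cite{safikhani,vanzanten} for stationary increments. This condition is not necessary, and the answer may depend on the size of the domain. Well-known results in this area are Cheridito's theorem on mixed fractional Brownian motion \cite{cheridito} and the determination of the microergodic parameters of Mat\'ern fields \cite{anderes,pillai,zhang}, recently extended to densities with power-law expansions in \cite{castruccio}.

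Replacing the Gaussian noise in the spectral representation by an isotropic $\alpha$-stable one gives the harmonizable stable fields, among them the harmonizable fractional stable motion (HFSM) \cite[Chapters 6, 7]{taqqu}. They are non-ergodic \cite{cambanis}, yet one long path says a great deal about them. Masry and Cambanis \cite{masry} and Hoang and Spodarev \cite{hoang1} estimate the spectral density of a stationary process. Ayache \cite{ayache} estimates both parameters of an HFSM. In the work that prompted ours, Hoang and Spodarev \cite{hoang2} mollify a stationary-increment process and recover $\alpha$ and, up to a factor, the spectral kernel from the peaks of a periodogram. All these methods use a domain which is unbounded or grows without bound. As pointed out in \cite{hoang2}, the whole path is not available in practice. This raises the question of what a bounded piece of it determines.

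The closest result known to us is due to Marques and Cambanis \cite{marques}. They obtain an equivalence--singularity dichotomy for independently scattered stable measures and carry it over to harmonizable processes. Such a reduction requires the random measure to be recoverable from the path, as it is on the whole line. On a bounded domain this route is not available, and neither is the Feldman--H\'ajek theorem. We are not aware of an earlier criterion in this setting.

In this paper we take a reference field whose spectral density is comparable at infinity to a moderately varying weight. We determine all harmonizable stable fields of the same type that are equivalent to it on a bounded domain, and we show that all the others are singular to it. The criterion involves the difference of the control measures at all scales below one. In particular, a single stable path on an arbitrarily small domain is sensitive to oscillations of the spectral density which a Gaussian path on that domain cannot detect.

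Section \ref{sec:prelim} fixes the notation and poses the problem. Section \ref{sec:main} contains the main theorem and its Sobolev form. Consequences for inference, in particular for HFSMs, are drawn in Section \ref{sec:inference}, and Section \ref{sec:conclusion} concludes. The theorem is proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}

We write $(\cdot,\cdot)$ for the scalar product, $B(x,r)$ for the open ball, $\jb{x}=(1+|x|^2)^{1/2}$ and $K=[-1,1]^d$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. The Fourier transform is $\F v(x)=\int e^{\ii(t,x)}v(t)dt$, and the \emph{spectrum} of a function is the support of its Fourier transform. The space $H^{-\alpha/2}(\R^d)$ consists of the tempered distributions $u$ for which $\F u$ is a function with $\int|\F u(\xi)|^2\jb{\xi}^{-\alpha}d\xi<\infty$. Equivalence and singularity are denoted by $\sim$ and $\perp$.

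\subsection{Real harmonizable $S\alpha S$ fields}

Let $\alpha\in(0,2)$, and let $M_\alpha$ be a complex isotropic symmetric $\alpha$-stable ($S\alpha S$) random measure on $\R^d$ with control measure $m$ \cite[Chapter 6]{taqqu}. Fix $\iota\in\{0,1\}$ and put
\begin{align}
\label{eq:field}
X(t)=\re\int_{\R^d}h_t(x)M_\alpha(dx),\qquad h_t(x)=e^{\ii(t,x)}-\iota,\qquad t\in\R^d.
\end{align}
For $\iota=0$ we require $m$ to be finite, and $X$ is stationary. For $\iota=1$ we require $m(\{0\})=0$ and $\int\min(1,|x|^\alpha)m(dx)<\infty$, and $X$ has stationary increments. The processes of \cite{hoang2} correspond to $d=\iota=1$ and $m(dx)=|\Psi(x)|^\alpha dx$. For real $s_1,\dots,s_n$,
\begin{align}
\label{eq:chf}
\E\exp\Big\{\ii\sum_ls_lX(t_l)\Big\}=\exp\Big\{-c_\alpha\int|\varphi|^\alpha dm\Big\},\qquad\varphi=\sum_ls_lh_{t_l},
\end{align}
where $c_\alpha>0$. Since $|\varphi|$ is even, we may and do assume that $m$ is symmetric. Symmetric measures with the above integrability are called \emph{admissible}. Sums of control measures correspond to sums of independent fields.

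Two representations follow by comparing characteristic functions. First, $M_\alpha$ is the symmetric sum of the atoms of a Poisson process on $\mathbb C\times\R^d$ with intensity $\rho(da)m(dx)$, where $\rho(da)=c|a|^{-2-\alpha}da$. Here $a$ is the size of an atom and $x$ is its frequency. Second, let $S$ be the positive $\alpha/2$-stable random measure with $\E\exp\{-\frac12\int u\,dS\}=\exp\{-c_\alpha\int u^{\alpha/2}dm\}$ for $u\ge0$. Then $X$ has the law of a field which, given $S$, is centered Gaussian with
\begin{align}
\label{eq:condgauss}
\Var\Big(\sum_ls_lX(t_l)\,\Big|\,S\Big)=\int|\varphi|^2dS,
\end{align}
compare \cite[Proposition 6.6.4]{taqqu}.

\subsection{Problem setting}

Let $W\subset\R^d$ be bounded with non-empty interior. Denote by $P_{\alpha,m}$ the law of $\{X(t):t\in W\}$ on the cylinder $\sigma$-algebra of $\R^W$. We want to decide when $P_0=P_{\alpha_0,m_0}$ and $P_1=P_{\alpha_1,m_1}$, defined with the same $\iota$, are equivalent or singular.

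A \emph{weight} is a smooth, even, integrable function $w>0$ on $\R^d$ such that, for some $\gamma>0$ and all multi-indices $\beta$,
\begin{align}
\label{eq:weight}
w(x)\le C\jb{x-y}^\gamma w(y),\qquad|\partial^\beta w(x)|\le C_\beta w(x),\qquad x,y\in\R^d.
\end{align}
The basic example is $w(x)=\jb{x}^{-\gamma}$ with $\gamma>d$. Weights need not be isotropic.

\begin{assumptionA}
There are a weight $w$ and $R_0\ge1$ such that on $\{|x|>R_0\}$ the measure $m_0$ has a density $f_0\asymp w$.
\end{assumptionA}

No smoothness of $f_0$ is required. Nothing beyond admissibility is assumed about $m_1$, which may for example be purely atomic.

\section{Equivalence and singularity}
\label{sec:main}

Normalize the two control measures by the weight, setting
\begin{align}
\label{eq:sigma}
\mu_i(dx)=\mathbf 1_{\{|x|>1\}}\frac{m_i(dx)}{w(x)},\quad i=0,1,\qquad\sigma=\mu_1-\mu_0.
\end{align}
These measures have at most polynomial growth. Let $g_r(x)=(2\pi r^2)^{-d/2}e^{-|x|^2/(2r^2)}$ be the Gaussian mollifier, and define
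\begin{align}
\label{eq:D}
\D(\sigma)=\int_0^1\int_{\R^d}\Phi\big(g_r*\sigma(x)\big)\,dx\;r^{\alpha-1}dr,\qquad\Phi(s)=\frac{s^2}{1+|s|}.
\end{align}
The function $\Phi$ is even and convex. For $b\ge1$ it satisfies
\begin{align}
\label{eq:Phi}
\Phi(s)\le\min(|s|,s^2)\le2\Phi(s),\qquad\Phi(bs)\le b^2\Phi(s),\qquad\Phi(s+s')\le2\Phi(s)+2\Phi(s').
\end{align}
Hence adding a finite signed measure to $\sigma$ does not affect the finiteness of $\D(\sigma)$.

\begin{thm}
\label{thm:main}
Let $\alpha_0,\alpha_1\in(0,2)$, let $m_i$ be admissible for $\alpha_i$, and suppose that $m_0$ satisfies Assumption (A). Let $W\subset\R^d$ be any bounded set with non-empty interior.
\begin{enumerate}[(i)]
\item If $\alpha_0=\alpha_1=\alpha$ and $\D(\sigma)<\infty$, then $P_0\sim P_1$.
\item In all other cases $P_0\perp P_1$.
\end{enumerate}
In particular, which of the two alternatives holds does not depend on $W$.
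\end{thm}

\ref{app:max} restates the condition $\D(\sigma)<\infty$ in terms of a maximal function. Part (i) is proved in \ref{app:equiv}. There, a common part of the two fields serves as conditionally Gaussian noise, which is shared out among unit cells of the frequency space. Part (ii) is proved in \ref{app:sing} by a test built from $d+1$ mollifications of the path for each cell.

\begin{cor}
\label{cor:sobolev}
In the setting of Theorem \ref{thm:main}, let $\alpha_0=\alpha_1=\alpha$, and suppose that on $\{|x|>R_0\}$ the measure $m_1$ has a density $f_1\le Cw$. Then $P_0\sim P_1$ if
\begin{align*}
\sigma'=\mathbf 1_{\{|x|>R_0\}}\frac{f_1-f_0}{w}\in H^{-\alpha/2}(\R^d),
\end{align*}
and $P_0\perp P_1$ otherwise.
\end{cor}

\begin{proof}
The measure $\sigma-\sigma'dx$ is finite and $\sigma'$ is bounded. By \eqref{eq:Phi}, $\D(\sigma)$ is finite if and only if $\int_0^1\|g_r*\sigma'\|_2^2\,r^{\alpha-1}dr$ is. Now apply Plancherel's theorem and the estimate $\int_0^1e^{-r^2|\xi|^2}r^{\alpha-1}dr\asymp\jb{\xi}^{-\alpha}$.
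\end{proof}

\begin{rem}
The frequency estimation of \cite{hoang1,hoang2} suggests a heuristic reading of \eqref{eq:D}. On a bounded domain, an atom whose size is $1/r$ times the local background level produces a periodogram peak that can be located up to an error of order $r$. Such atoms occur with intensity proportional to $\mu_i(dx)r^{\alpha-1}dr$. Thus $\D(\sigma)$ behaves like the squared Hellinger distance between the intensities of two Poisson processes of blurred peaks.
\end{rem}

\begin{rem}
Independence of the domain fails for $\alpha=2$. The stationary Gaussian processes with spectral densities $f_0(x)=1/(1+x^2)$ and $f_1(x)=(1-\cos x)/x^2$ are equivalent on intervals shorter than $1$ and singular on intervals longer than $1$, see \cite{stein} and \cite[Remark 1]{castruccio}. Here $f_1/f_0-1=-\cos x+O(x^{-2})$. By Corollary \ref{cor:sobolev}, the stable processes with these densities are singular on every interval, for every $\alpha<2$.
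\end{rem}

\section{Statistical inference}
\label{sec:inference}

Throughout this section, laws are taken on a fixed bounded set $W$ with non-empty interior. Suppose that outside a ball $\sigma$ has a density of constant sign whose modulus is $\asymp|x|^{-b}$, where $b\in\R$. After a change of $\sigma$ on the ball, $|g_r*\sigma(x)|\asymp\jb{x}^{-b}$ uniformly in $r\le1$. Therefore
\begin{align}
\label{eq:power}
\D(\sigma)<\infty\quad\Longleftrightarrow\quad2b>d.
\end{align}

\subsection{Harmonizable $S\alpha S$ fields}

The first result shows that the growing domain in the estimation of the spectral kernel in \cite{hoang2} cannot be dispensed with.

\begin{cor}
Let $m_0$ be admissible and satisfy Assumption (A), and let the admissible measure $m_1$ agree with $m_0$ outside a bounded set. Then any sequence of statistics of $\{X(t):t\in W\}$ that converges in probability to a constant under $P_{\alpha,m_0}$ converges to the same constant under $P_{\alpha,m_1}$.
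\end{cor}

\begin{proof}
The measure $\sigma$ is finite, so the laws are equivalent by Theorem \ref{thm:main}. Equivalent laws have the same limits in probability.
\end{proof}

Thus, in a nonparametric model, the shape of the spectral density on a bounded band of frequencies cannot be estimated consistently, not even up to a factor. In a parametric model the answer depends on how the parameters enter the tail.

\begin{cor}
Consider the stationary fields \eqref{eq:field} with index $\alpha\in(0,2)$ and Mat\'ern spectral density $s(\varkappa^2+|x|^2)^{-\gamma/2}$, where $s,\varkappa>0$ and $\gamma>d$. For $d\le3$, two of these laws are equivalent if they have the same $(\alpha,\gamma,s)$, and singular otherwise. For $d\ge4$, distinct values of $(\alpha,\gamma,s,\varkappa)$ give singular laws.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main} we may assume that the indices agree. Take $w=f_0$. If the pairs $(\gamma,s)$ differ, \eqref{eq:power} applies with some $b\le0$. If only $\varkappa$ differs, it applies with $b=2$.
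\end{proof}

\subsection{Real harmonizable fractional stable motions}

Let $d=\iota=1$ and $H\in(0,1)$. The real HFSM $X^H$ has the control measure $|x|^{-\alpha H-1}dx$. It satisfies Assumption (A) with a weight equal to $|x|^{-\alpha H-1}$ for $|x|\ge1$. By Theorem \ref{thm:main} and \eqref{eq:power}, the laws of $sX^H$, $s>0$, are singular for distinct triples $(\alpha,H,s)$. The next result is the stable counterpart of the Gaussian threshold $1/4$ found in \cite{cheridito,vanzanten}.

\begin{cor}
Let $X^H$ and $X^{H'}$ be independent real HFSMs with the same index $\alpha\in(0,2)$, and let $s\ne0$. The laws of $X^H+sX^{H'}$ and $X^H$ are equivalent if $H'-H>1/(2\alpha)$, and singular otherwise.
\end{cor}

\begin{proof}
Here $\sigma(dx)=|s|^\alpha|x|^{-\alpha(H'-H)}dx$ for $|x|>1$. Apply \eqref{eq:power}.
\end{proof}

HFSMs are simulated in \cite{hoang2} by discretizing the integral \eqref{eq:field}. This replaces the random frequencies by deterministic ones. We can say exactly when the replacement is detectable with certainty.

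\begin{cor}
Let $1<x_1<x_2<\dots$ tend to infinity, with gaps $\delta_j=x_{j+1}-x_j\le1$. Let $\zeta_j$ be independent copies of $M_\alpha(A)$ for a set $A$ of control measure $1$. The law of
\begin{align*}
X'(t)=\sum_{j=1}^\infty(2\delta_j)^{1/\alpha}x_j^{-H-1/\alpha}\re\big((e^{\ii tx_j}-1)\zeta_j\big)
\end{align*}
is equivalent to that of $X^H$ if $\sum_j\delta_j^{1+\alpha}<\infty$, and singular to it otherwise.
\end{cor}

\begin{proof}
The measure $\mu_1$ has atoms of mass $\delta_j$ at $\pm x_j$. Let $\sigma_j$ be the atom at $x_j$ minus Lebesgue measure on $[x_j,x_{j+1})$. Up to a finite measure, $\sigma$ is the sum of $\sum_j\sigma_j$ and its reflection. Fix $r\le1$. The sum of the $\sigma_j$ with $\delta_j>r$ has total variation $2\sum_{\delta_j>r}\delta_j$. The sum of the others is the derivative of a function with squared $L^2$-norm $\frac13\sum_{\delta_j\le r}\delta_j^3$. By \eqref{eq:Phi},
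\begin{align*}
\int\Phi\Big(g_r*\sum_j\sigma_j\Big)dx\le C\sum_{\delta_j>r}\delta_j+Cr^{-2}\sum_{\delta_j\le r}\delta_j^3.
\end{align*}
Integration in $r$ gives $\D(\sigma)\le C+C\sum_j\delta_j^{1+\alpha}$.

Conversely, $g_r*\mu_1\ge2$ on the union of the intervals $[x_j-r,x_j+r]$ with $\delta_j\ge10r$. Since $g_r*\mu_0\le1$, we have $\Phi(g_r*\sigma)\ge\frac14g_r*\mu_1$ there. Hence $\int\Phi(g_r*\sigma)dx\ge c\sum_{\delta_j\ge10r}\delta_j$, and $\D(\sigma)\ge c\sum_j\delta_j^{1+\alpha}$.
\end{proof}

For $x_j=(j+1)^b$ with $0<b\le1$, equivalence thus holds exactly when $b<\alpha/(1+\alpha)$.

\section{Conclusion}
\label{sec:conclusion}

Under Assumption (A) on one of the two fields, Theorem \ref{thm:main} decides which harmonizable stable models can be separated by one path on a bounded domain. For power-law perturbations of the spectral density, the threshold \eqref{eq:power} is the same as in the Gaussian theory. For oscillating or discrete perturbations the two theories differ, because the large atoms of the stable noise reveal the control measure at arbitrarily fine scales.

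We have not treated pairs in which neither control measure satisfies Assumption (A), such as two spectra with large gaps or with exponential decay. Nor have we studied rates of estimation for the microergodic parameters.

\begin{thebibliography}{99}

\bibitem{anderes} E.~Anderes. On the consistent separation of scale and variance for Gaussian random fields. \emph{Ann. Statist.}, 38:870--893, 2010.

\bibitem{auger} F.~Auger and P.~Flandrin. Improving the readability of time-frequency and time-scale representations by the reassignment method. \emph{IEEE Trans. Signal Process.}, 43:1068--1089, 1995.

\bibitem{ayache} A.~Ayache. Harmonizable fractional stable motion: simultaneous estimators for the both parameters. Preprint, hal-04091407, 2023.

\bibitem{beurling} A.~Beurling. \emph{Collected Works, Vol.~2: Harmonic Analysis}. Birkh\"auser, 1989.

\bibitem{blumenthal} R.~M. Blumenthal and R.~K. Getoor. Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.}, 95:263--273, 1960.

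\bibitem{bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{brezis} H.~Brezis and E.~Lieb. A relation between pointwise convergence of functions and convergence of functionals. \emph{Proc. Amer. Math. Soc.}, 88:486--490, 1983.

\bibitem{cambanis} S.~Cambanis, C.~D. Hardin, Jr., and A.~Weron. Ergodic properties of stationary stable processes. \emph{Stochastic Process. Appl.}, 24:1--18, 1987.

\bibitem{castruccio} S.~Castruccio. A general framework for identifiability and estimation of microergodic parameters: the Mat\'ern model and beyond. arXiv:2612.10006, 2026.

\bibitem{cheridito} P.~Cheridito. Mixed fractional Brownian motion. \emph{Bernoulli}, 7:913--934, 2001.

\bibitem{chover} J.~Chover, P.~Ney, and S.~Wainger. Functions of probability measures. \emph{J. Analyse Math.}, 26:255--302, 1973.

\bibitem{fefferman} C.~Fefferman and E.~M. Stein. $H^p$ spaces of several variables. \emph{Acta Math.}, 129:137--193, 1972.

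\bibitem{hoang2} L.~V. Hoang and E.~Spodarev. Non-ergodic inference for stationary-increment harmonizable stable processes. arXiv:2408.09950, 2024.

\bibitem{hoang1} L.~V. Hoang and E.~Spodarev. Non-ergodic statistics and spectral density estimation for stationary real harmonizable symmetric $\alpha$-stable processes. \emph{Bernoulli}, 31:162--186, 2025.

\bibitem{ibragimov} I.~A. Ibragimov and Y.~A. Rozanov. \emph{Gaussian Random Processes}. Springer, 1978.

\bibitem{last} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem{marques} M.~Marques and S.~Cambanis. Dichotomies for certain product measures and stable processes. Technical Report 287, Center for Stochastic Processes, University of North Carolina, 1990.

\bibitem{masry} E.~Masry and S.~Cambanis. Spectral density estimation for stationary stable processes. \emph{Stochastic Process. Appl.}, 18:1--31, 1984.

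\bibitem{pillai} N.~S. Pillai. Microergodicity implies orthogonality of Mat\'ern fields on bounded domains in $\R^4$. arXiv:2603.23959, 2026.

\bibitem{safikhani} A.~Safikhani and Y.~Xiao. Spectral conditions for equivalence of Gaussian random fields with stationary increments. \emph{Electron. J. Probab.}, 24:1--19, 2019.

\bibitem{taqqu} G.~Samorodnitsky and M.~S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall, 1994.

\bibitem{skorokhod} A.~V. Skorokhod and M.~I. Yadrenko. On absolute continuity of measures corresponding to homogeneous Gaussian fields. \emph{Theory Probab. Appl.}, 18:27--40, 1973.

\bibitem{stein} M.~L. Stein. \emph{Interpolation of Spatial Data}. Springer, 1999.

\bibitem{vanzanten} H.~van Zanten. When is a linear combination of independent fBm's equivalent to a single fBm? \emph{Stochastic Process. Appl.}, 117:57--70, 2007.

\bibitem{zhang} H.~Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}, 99:250--261, 2004.

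\end{thebibliography}

\appendix

\section{On the functional $\D$}
\label{app:max}

We use a fixed-scale version of the grand maximal function of \cite{fefferman}. For an integer $n\ge2$, let $\mathcal B_n$ be the set of real $C^n$ functions $\psi$ supported in the closed unit ball with $\|\psi\|_{C^n}\le1$. For $0<r\le1$ and $z\in\Z^d$ put
\begin{align*}
\sigma_n^*(x,r)=\sup_{\psi\in\mathcal B_n}r^{-d}\Big|\int\psi\Big(\frac{y-x}r\Big)\sigma(dy)\Big|,\qquad
D_{z,n}=\int_0^1\int_{z+2K}\Phi\big(\sigma_n^*(x,r)\big)dx\;r^{\alpha-1}dr.
\end{align*}
For a function $u$, let $[u]_{n,r}(x)=\max_{|\beta|\le n}r^{|\beta|}\sup_{B(x,r)}|\partial^\beta u|$.

\begin{lem}
\label{lem:max}
Let $\sigma$ be a difference of two measures of at most polynomial growth, and let $n\ge2$.
\begin{enumerate}[(i)]
\item If $u\in C_c^n$ or $u$ is a Schwartz function, then $|\int u\,d\sigma|\le C\int[u]_{n,r}(x)\sigma_n^*(x,r)dx$ for all $r\le1$.
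\item $\sum_{z\in\Z^d}D_{z,n}\asymp\D(\sigma)$.
\item If $\D(\sigma)<\infty$ and $u\in C_c^\infty$, then $\int u(y-x)\sigma(dy)\to0$ as $|x|\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $\psi_0\in C_c^\infty(B(0,1))$ with integral $1$. Write $u(y)=\int u(y)r^{-d}\psi_0((y-x)/r)dx$ and apply Fubini's theorem. The function $u(x+r\,\cdot)\psi_0$ has $C^n$-norm at most $C[u]_{n,r}(x)$.

(ii) By (i), $|g_r*\sigma|$ is bounded by the convolution of $\sigma_n^*(\cdot,r)$ with $Cr^{-d}\jb{\cdot/r}^{-d-1}$. Jensen's inequality and \eqref{eq:Phi} give $\D(\sigma)\le C\sum_zD_{z,n}$. Conversely, the heat equation yields $u=g_r*u-\int_0^rs\,g_s*\Delta u\,ds$ for $u\in C_c^2$. Hence
\begin{align*}
\sigma_n^*(x,r)\le Cr^{-d}\int_{B(x,r)}\Big(|g_r*\sigma|+r^{-2}\int_0^rs\,|g_s*\sigma|\,ds\Big)dy.
\end{align*}
With $I(s)=\int\Phi(g_s*\sigma)dx$, Jensen's inequality gives
\begin{align*}
\int\Phi(\sigma_n^*(x,r))dx\le CI(r)+Cr^{-2}\int_0^rsI(s)ds.
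\end{align*}
Integrate against $r^{\alpha-1}dr$ and use $\int_s^1r^{\alpha-3}dr\le Cs^{\alpha-2}$, which holds because $\alpha<2$.

(iii) By (ii), $\Phi(\sigma_n^*(\cdot,r))$ is integrable for some $r$. By Jensen's inequality, the averages of $\sigma_n^*(\cdot,r)$ over balls of a fixed radius then tend to $0$ at infinity. Now use (i).
\end{proof}

\section{Proof of Theorem \ref{thm:main}(i)}
\label{app:equiv}

Throughout this appendix, $\alpha_0=\alpha_1=\alpha$ and $\D(\sigma)<\infty$. Write $P_m=P_{\alpha,m}$, and fix $T$ with $W\subset B(0,T)$.

For finite measures let $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For random elements, $\Hel$ refers to their laws. The Hellinger distance $\Hel$ is a metric, does not increase under measurable maps, and is the supremum of its values over finite partitions. Its square is jointly convex, subadditive over products of probability measures, and lower semicontinuous under weak convergence on Polish spaces.

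Let
\begin{align*}
\chi(u)=\prod_{l=1}^d(1-|u_l|)_+^3(1+3|u_l|+6u_l^2).
\end{align*}
This is an even $C^2$ function with support $K$, and $\sum_{z\in\Z^d}\chi(\cdot-z)=1$. Moreover,
\begin{align}
\label{eq:doubling}
[\chi]_{2,r}(x)\le Cr^{-d}\int_{x+2rK}\chi(u)du,\qquad x\in\R^d,\quad0<r\le1.
\end{align}
It suffices to check this for $d=1$. Let $b$ be the maximum of $(1-|u|)_+$ on $[x-r,x+r]$. If $b=0$, the left side vanishes. Otherwise it is at most $C(b+r)^3$, while $\chi\ge c(b+r)^3$ on a subinterval of $[x-2r,x+2r]$ of length $r/4$.

\subsection*{Sampling inequalities and low frequencies}

Let $\mathcal T$ be the linear span of the functions $x\mapsto e^{\ii(t,x)}$ with $|t|\le T$, and set $N=\gamma/\alpha+d+1$. For $\delta\in(0,1]$ and $j\in\Z^d$ put
\begin{align*}
Q_j=\delta(j+[0,1)^d),\qquad|\varphi|_j=\inf_{Q_j}|\varphi|,\qquad\|\varphi\|_{(z)}=\sup_x\jb{x-z}^{-N}|\varphi(x)|.
\end{align*}
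The next lemma is a weighted form of Beurling's sampling inequality \cite{beurling}.

\begin{lem}
\label{lem:sampling}
If $\delta$ is small enough, then for all $\varphi\in\mathcal T$, $z\in\R^d$, $\beta\in\mathbb N_0^d$ and $R>0$,
\begin{align}
|\partial^\beta\varphi(z)|&\le C^{|\beta|+1}\|\varphi\|_{(z)},\label{eq:bernstein}\\
\|\varphi\|_{(z)}&\le C\sup_j\jb{\delta j-z}^{-N}|\varphi|_j,\label{eq:sampling}\\
\|\varphi\|_{(0)}&\le C_R\sup_{|\delta j|>R}\jb{\delta j}^{-N}|\varphi|_j.\label{eq:hole}
\end{align}
\end{lem}

\begin{proof}
We prove \eqref{eq:bernstein} and \eqref{eq:sampling} for every continuous $\varphi$ with spectrum in $\{|t|\le T+1\}$ and $\|\varphi\|_{(0)}<\infty$. Take $\kappa$ such that $\F\kappa\in C_c^\infty$ equals $1$ near this ball. Then $\varphi=\varphi*\kappa$ and $|\partial^\beta\kappa(x)|\le C^{|\beta|+1}\jb{x}^{-N-d-1}$. Hence $\|\partial^\beta\varphi\|_{(z)}\le C^{|\beta|+1}\|\varphi\|_{(z)}$, which gives \eqref{eq:bernstein}. For $x\in Q_j$ it also gives
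\begin{align*}
|\varphi(x)|\le|\varphi|_j+C\delta\jb{x-z}^N\|\varphi\|_{(z)},
\end{align*}
with $C$ independent of $\delta$. If $C\delta\le1/2$, then \eqref{eq:sampling} follows.

If \eqref{eq:hole} fails, there are $\varphi_l\in\mathcal T$ with $\|\varphi_l\|_{(0)}=1$ for which the supremum in \eqref{eq:hole} tends to $0$. A subsequence converges locally uniformly to a function $\varphi$ with $\|\varphi\|_{(0)}\le1$ and spectrum in $\{|t|\le T\}$. We have $|\varphi|_j=0$ for $|\delta j|>R$, and $\varphi\not\equiv0$ by \eqref{eq:sampling}. Let $\kappa_0\not\equiv0$ be a Schwartz function with spectrum in the unit ball. Applying \eqref{eq:sampling} to $|x|^{2l}\kappa_0(x)\varphi(x)$ yields
\begin{align*}
\jb{x}^{-N}|x|^{2l}|\kappa_0(x)\varphi(x)|\le C(R+\sqrt d)^{2l}\qquad\text{for all }l\in\mathbb N.
\end{align*}
Thus $\kappa_0\varphi$ vanishes outside a ball. This is impossible, since both factors are non-zero real analytic functions.
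\end{proof}

Fix such a $\delta$. We take it so small that every function $\sum_{z\in Z}\chi(\cdot-z)$, $Z\subset\Z^d$, oscillates by at most $1/3$ on each $Q_j$. We shall consider finite control measures $\lambda$ with
\begin{align}
\label{eq:thick}
\lambda(Q_j)\ge cw(\delta j).
\end{align}
Let $S$ belong to $\lambda$ as in \eqref{eq:condgauss}, and put $V_j=w(\delta j)^{2/\alpha}/S(Q_j)$. The variable $\lambda(Q_j)^{-2/\alpha}S(Q_j)$ has a fixed positive stable law, all of whose negative moments are finite. Using also \eqref{eq:weight}, we get for every $j$ that satisfies \eqref{eq:thick}
\begin{align}
\label{eq:V}
\E V_j^2\le C,\qquad w(z)^{2/\alpha}\jb{\delta j-z}^{-2N}|\varphi|_j^2\le C\jb{\delta j-z}^{-2d-2}V_j\int_{Q_j}|\varphi|^2dS.
\end{align}

\begin{lem}
\label{lem:low}
Let two admissible measures $m,m'$ agree outside a ball and satisfy \eqref{eq:thick} for all but finitely many $j$. Then $P_m\sim P_{m'}$.
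\end{lem}

\begin{proof}
Let $\lambda$ be their common restriction to the complement of a ball around $0$. It suffices to show that $P_{\lambda+\nu}\sim P_\lambda$ for admissible $\nu$ with bounded support. Write the field with control measure $\lambda+\nu$ as an independent sum $X_\lambda+X_\nu$. By \eqref{eq:bernstein}, \eqref{eq:hole} and \eqref{eq:V}, there is an almost surely finite $C(S)$ such that
\begin{align*}
|\partial^\beta\varphi(0)|\le C^{|\beta|}C(S)\|\varphi\|_{L^2(S)},\qquad\varphi\in\mathcal T,\quad\beta\in\mathbb N_0^d.
\end{align*}
The Taylor series of $h_t$ converges in $L^\alpha(\nu)$, so we may take
\begin{align*}
X_\nu(t)=\re\sum_\beta\frac{\partial^\beta h_t(0)}{\beta!}\zeta_\beta,\qquad\zeta_\beta=\int x^\beta M_\alpha(dx).
\end{align*}
Here $M_\alpha$ has control measure $\nu$, and $\beta=0$ is omitted if $\iota=1$. The scale of $\zeta_\beta$ is at most $C^{|\beta|+1}$. Taking moments of an order below $\min(1,\alpha)$ shows that $\sum_\beta C^{|\beta|}|\zeta_\beta|/\beta!<\infty$ almost surely. Hence, almost surely,
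\begin{align*}
\Big|\sum_ls_lX_\nu(t_l)\Big|\le C(S,\zeta)\Big\|\sum_ls_lh_{t_l}\Big\|_{L^2(S)}
\end{align*}
for all finite linear combinations with $t_l\in W$. By \eqref{eq:condgauss}, this says that the path of $X_\nu$ lies in the Cameron--Martin space of the conditional law of $X_\lambda$ given $S$. A shift by such a path yields an equivalent law \cite[Section 2.4]{bogachev}. So the conditional laws of $X_\lambda+X_\nu$ and $X_\lambda$ given $(S,\zeta)$ are equivalent, and therefore so are their mixtures.
\end{proof}

By Assumption (A) and Lemma \ref{lem:max}(iii), both $m_0$ and $m_1$ satisfy \eqref{eq:thick} for all but finitely many $j$, and $\sup_x\mu_i(x+K)<\infty$. By Lemma \ref{lem:low}, we may replace both measures by $w(x)dx$ on a large ball. This changes $\sigma$ by a finite measure. From now on, therefore, $m_0$ and $m_1$ are finite, $\sigma=(m_1-m_0)/w$, and
\begin{align}
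\label{eq:reduced}
m_0(dx)\asymp w(x)dx,\qquad m_i(Q_j)\asymp w(\delta j)\quad\text{for all }j\in\Z^d,\ i=0,1.
\end{align}

\subsection*{One cell in Gaussian noise}

Regard $\ell^2=\ell^2(\mathbb N_0^d;\mathbb C)$ as a real Hilbert space. The map $e(u)=(2^{-|\beta|}u^\beta)_{\beta}\in\ell^2$ is smooth in a neighborhood of $K$. Let $G=(G_\beta)_\beta$ have independent standard normal real and imaginary parts, and put $\mathcal E(b)=\exp\{(b,G)-|b|^2/2\}$ for $b\in\ell^2$. The Cameron--Martin formula states that $\E F(G+b)=\E[F(G)\mathcal E(b)]$ for bounded measurable $F$. The map $\mathcal E$ is smooth from $\ell^2$ to $L^2$, with derivatives bounded on bounded sets.

For $z\in\Z^d$ define measures on $K$ by
\begin{align*}
\nu_{i,z}(du)=\frac{\chi(u)\,m_i(z+du)}{2w(z)},\qquad i=0,1.
\end{align*}
Let $\zeta_{i,z}=\int e(u)M_\alpha(du)$, defined coordinatewise, where $M_\alpha$ has control measure $\nu_{i,z}$ and is independent of $G$.

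\begin{lem}
\label{lem:cell}
For all $z\in\Z^d$ and $\eta>0$,
\begin{align*}
\Hel^2(\zeta_{0,z}+\eta G,\;\zeta_{1,z}+\eta G)\le C(\eta^{-\alpha}+\eta^{-2\alpha})D_{z,2}.
\end{align*}
\end{lem}

\begin{proof}
Write $\nu_i=\nu_{i,z}$ and $D=D_{z,2}$. We have $(\nu_1-\nu_0)(du)=\chi(u)\omega(u)\sigma(z+du)$, where $\omega=w(z+\cdot)/(2w(z))$ is bounded in $C^2(K)$ uniformly in $z$. Also $\nu_0(du)\asymp\chi(u)du$ by \eqref{eq:reduced}.

Divide the observations by $\eta/\sqrt2$. This multiplies $\nu_i$ by $\tau=(\sqrt2/\eta)^\alpha$ and turns the noise into a sum of two independent copies of $G$. The signal is now the sum of $ae(u)$ over a Poisson process with intensity $\tau\rho(da)\nu_i(du)$. Attach one copy of $G$ to the atoms with $|a|>1$ and the other to those with $|a|\le1$. By subadditivity, the two parts can be treated separately.

\emph{Step 1: a single large atom.} For $|a|=1/r\ge1$, let $\Pi_i^a=\int\operatorname{Law}(ae(u)+G)\nu_i(du)$. We claim that
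\begin{align}
\label{eq:single}
\Hel^2(\Pi_0^a,\Pi_1^a)\le C\int_{z+2K}\Phi(\sigma_2^*(x,r))dx.
\end{align}
Let $F=d(\Pi_1^a-\Pi_0^a)/d(\Pi_1^a+\Pi_0^a)$, chosen with $|F|\le1$. Then
\begin{align*}
\Hel^2(\Pi_0^a,\Pi_1^a)\le\Delta:=\int F^2d(\Pi_1^a+\Pi_0^a)=\int F\,d(\Pi_1^a-\Pi_0^a).
\end{align*}
Put $U_1(u)=\E F(ae(u)+G)$ and $U_2(u)=\E F^2(ae(u)+G)\le1$. Differentiate the identity
\begin{align*}
U_1(u)=\E\big[F(ae(u')+G)\,\mathcal E\big(a(e(u)-e(u'))\big)\big]
\end{align*}
in $u$ and apply the Cauchy--Schwarz inequality. This gives
\begin{align*}
r^{|\beta|}|\partial^\beta U_1(u)|\le C\,U_2(u')^{1/2}\qquad\text{for }|\beta|\le2\text{ and }u,u'\in K\text{ with }|u-u'|\le3\sqrt d\,r.
\end{align*}
Hence $A=[U_1\chi\omega]_{2,r}$ is bounded by a constant and vanishes outside $2K$. By \eqref{eq:doubling}, it satisfies $A(x)^2\le Cr^{-d}\int_{x+2rK}U_2\chi\,du$. Consequently $\int A^2dx\le C\int U_2d\nu_0\le C\Delta$. Since $A$ is bounded, $As\le\varepsilon A^2+C_\varepsilon\Phi(s)$ for all $s\ge0$ and $\varepsilon>0$. Lemma \ref{lem:max}(i) now yields
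\begin{align*}
\Delta=\int U_1\,d(\nu_1-\nu_0)\le C\int A(x)\sigma_2^*(z+x,r)dx\le C\varepsilon\Delta+C_\varepsilon\int_{z+2K}\Phi(\sigma_2^*(x,r))dx.
\end{align*}
Choosing $\varepsilon$ small proves \eqref{eq:single}.

\emph{Step 2: all large atoms.} Their number $\mathcal N_i$ is Poisson with mean $\theta_i=c\tau\nu_i(K)$. Given $\mathcal N_i=n\ge1$, their sum plus $G$ can be obtained from the $n$ independent pairs $(a_l,\sqrt n\,a_le(u_l)+G^{(l)})$, where the $G^{(l)}$ are independent copies of $G$: add the second components and divide by $\sqrt n$. Each pair has the law $\Gamma_{i,n}/\theta_i$, where
\begin{align*}
\Gamma_{i,n}(da,dy)=\tau\mathbf 1_{\{|a|>1\}}\rho(da)\Pi_i^{\sqrt na}(dy).
\end{align*}
By \eqref{eq:single} and the substitution $r=1/(\sqrt n|a|)$, we get $\Hel^2(\Gamma_{0,n},\Gamma_{1,n})\le C\tau n^{\alpha/2}D$. It follows that
\begin{align*}
\Hel^2(\mathcal N_0,\mathcal N_1)\le(\sqrt{\theta_0}-\sqrt{\theta_1})^2\le C\tau D,\qquad
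\Hel^2\Big(\frac{\Gamma_{0,n}}{\theta_0},\frac{\Gamma_{1,n}}{\theta_1}\Big)\le\frac4{\theta_0}\Hel^2(\Gamma_{0,n},\Gamma_{1,n})\le\frac{C\tau nD}{\theta_0}.
\end{align*}
First change the law of the pairs, and then the law of their number. If $\theta_1=0$, only the second change is needed. The squared distance for the large atoms is thus at most
\begin{align*}
C\tau D\big(1+\E\mathcal N_0^2/\theta_0\big)\le C\tau(1+\tau)D.
\end{align*}

\emph{Step 3: small atoms.} For $s\in[0,1]$, let $Z_s$ be the compound Poisson sum of $ae(u)$ over $\varepsilon<|a|\le1$, with $(1-s)\nu_0+s\nu_1$ in place of $\nu_i$. For bounded measurable $F$, differentiation of the Poisson series and the Cameron--Martin formula give
\begin{align}
\label{eq:score}
\frac d{ds}\E F(Z_s+G)=\tau\E[F(Z_s+G)L],\qquad L=\int\!\!\int_{\varepsilon<|a|\le1}\big(\mathcal E(ae(u))-1\big)\rho(da)(\nu_1-\nu_0)(du).
\end{align}
Since $\rho$ is symmetric, the integrand may be replaced by its even part in $a$. This part and its first two derivatives in $u$ are $O(|a|^2)$ in $L^2$. Pair $L$ with unit vectors of $L^2$ and apply Lemma \ref{lem:max}(i). This shows that $\|L\|_2\le C\int_{z+2K}\sigma_2^*(x,r)dx$ for all $r\in[1/2,1]$, uniformly in $\varepsilon$. For these $r$, the function $\sigma_2^*$ is bounded by \eqref{eq:reduced}. Hence $\|L\|_2^2\le CD$.

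Let $p_l(s)$ be the probabilities of the sets of a finite partition under the law of $Z_s+G$. Each is positive or identically zero, because all these laws are equivalent to that of $G$. By \eqref{eq:score} and the Cauchy--Schwarz inequality, $\sum_lp_l'(s)^2/p_l(s)\le\tau^2\|L\|_2^2$. Integrating the derivative of $(\sqrt{p_l(s)})_l$ gives $\Hel^2(Z_0+G,Z_1+G)\le C\tau^2D$. Let $\varepsilon\to0$ and use lower semicontinuity on $\mathbb C^{\mathbb N_0^d}$.
\end{proof}

\subsection*{Combining the cells}

Put $\vartheta_R=\sum_{z\in\Z^d,\,|z|>R}\chi(\cdot-z)$.

\begin{lem}
\label{lem:hellinger}
Let $\lambda$ be a finite admissible measure that satisfies \eqref{eq:thick} for all $j$. Then
\begin{align*}
\Hel^2\big(P_{\lambda+\vartheta_Rm_0/2},\,P_{\lambda+\vartheta_Rm_1/2}\big)\le C\sum_{|z|>R}D_{z,2}.
\end{align*}
The constant $C$ is independent of $R$ and depends on $\lambda$ only through the constant in \eqref{eq:thick}.
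\end{lem}

\begin{proof}
It suffices to treat $\iota=0$ and $W=B(0,T)$, since the field with $\iota=1$ is obtained by subtracting the value at $0$. Let $S$ belong to $\lambda$, and define $\eta_z>0$ by
\begin{align*}
\eta_z^{-2}=C_1\sum_j\jb{\delta j-z}^{-d-1}V_j.
\end{align*}
Then $\sup_z\E\eta_z^{-4}<\infty$. By \eqref{eq:bernstein}, \eqref{eq:sampling} and \eqref{eq:V}, for $\varphi\in\mathcal T$ and $C_1$ large enough,
\begin{align}
\label{eq:floor}
\sum_z\eta_z^2w(z)^{2/\alpha}\sum_\beta\frac{4^{|\beta|}|\partial^\beta\varphi(z)|^2}{(\beta!)^2}
\le\frac C{C_1}\sum_{z,j}\jb{\delta j-z}^{-d-1}\int_{Q_j}|\varphi|^2dS\le\int|\varphi|^2dS.
\end{align}
For an array $y=(y_{z,\beta})$ of complex numbers, put
\begin{align*}
\mathcal Sy(t)=\sum_{|z|>R}w(z)^{1/\alpha}\re\Big(e^{\ii(t,z)}\sum_\beta\frac{(2\ii t)^\beta}{\beta!}y_{z,\beta}\Big),
\end{align*}
summed in a fixed order, and set to $0$ in case of divergence.

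Take the $\zeta_{i,z}$ and copies $G_z$ of $G$ independent of each other and of $S$. By Taylor expansion of $e^{\ii(t,z+u)}$ in $u$, the field $\mathcal S(\zeta_{i,z})_z$ is harmonizable with control measure $\vartheta_Rm_i/2$. Given $S$, the field $\mathcal S(\eta_zG_z)_z$ is Gaussian, and the variances of its linear combinations are given by the left side of \eqref{eq:floor}. In both cases, for each $t$, the inner series converge absolutely, and the outer series of independent terms converges almost surely.

By \eqref{eq:condgauss} and \eqref{eq:floor}, the conditional covariance of the field with control measure $\lambda$ dominates that of $\mathcal S(\eta_zG_z)_z$. Given $S$, let $X''$ be an independent centered Gaussian field whose covariance is the difference. Then $\mathcal S(\zeta_{i,z}+\eta_zG_z)_z+X''$ has the law $P_{\lambda+\vartheta_Rm_i/2}$, and neither $\mathcal S$ nor $X''$ depends on $i$. By convexity, subadditivity and Lemma \ref{lem:cell}, the squared distance is at most
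\begin{align*}
C\sum_{|z|>R}\E\big[\eta_z^{-\alpha}+\eta_z^{-2\alpha}\big]D_{z,2}.
\end{align*}
The expectations are bounded because $2\alpha<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For $i,l\in\{0,1\}$ put
\begin{align*}
m_{il}=(1-\vartheta_R)m_i+\vartheta_Rm_l,\qquad\lambda_{il}=(1-\vartheta_R)m_i+\vartheta_Rm_l/2.
\end{align*}
On each $Q_j$, one of the functions $\vartheta_R$ and $1-\vartheta_R$ is at least $1/3$ throughout. By \eqref{eq:reduced}, the $\lambda_{il}$ therefore satisfy \eqref{eq:thick} for all $j$, uniformly in $R$. Lemma \ref{lem:hellinger} with $\lambda_{i0}$ compares $m_{i0}$ with $(m_{i0}+m_{i1})/2$. With $\lambda_{i1}$ it compares the latter measure with $m_{i1}$. By Lemma \ref{lem:max}(ii),
\begin{align*}
\Hel^2(P_{m_{i0}},P_{m_{i1}})\le C\sum_{|z|>R}D_{z,2}\longrightarrow0\qquad\text{as }R\to\infty.
\end{align*}
Now $m_{00}=m_0$, and $P_{m_{01}}\sim P_1$ for every $R$ by Lemma \ref{lem:low}. Thus $P_0$ is a limit in total variation of laws equivalent to $P_1$, and so $P_0\ll P_1$. Using $m_{11}=m_1$ and $m_{10}$ in the same way gives $P_1\ll P_0$.
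\end{proof}

\section{Proof of Theorem \ref{thm:main}(ii)}
\label{app:sing}

Write $\alpha=\alpha_0$. For every $t_0$, the field $X(t_0+\cdot)-\iota X(t_0)$ has the same law as $X$. We may therefore assume that $0$ is an interior point of $W$.

Choose an even probability density $v\in C_c^\infty$ whose support is so close to $0$ that it lies in $W$ and $\phi=\F v\ge1/2$ on $4K$. For $z\in\Z^d$ define
\begin{align*}
\Theta(u)=\phi(u)(1,u)\in\R^{d+1},\qquad\Theta_z(x)=\Theta(x-z)+\Theta(-x-z).
\end{align*}
The direction of $\Theta(u)$ determines $u$, as in the frequency reassignment method \cite{auger}. Since $\Theta_z$ is real and even, $\Theta_z=\F v_z$ for a real, $\R^{d+1}$-valued test function $v_z$ supported in the support of $v$. Put
\begin{align}
\label{eq:Y}
Y_z=w(z)^{-1/\alpha}\int X(t)v_z(t)dt=w(z)^{-1/\alpha}\int\big(\Theta_z(x)-\iota\Theta_z(0)\big)\re M_{\alpha_i}(dx).
\end{align}
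The first integral is the limit of Riemann sums in $(P_0+P_1)/2$-probability. The kernels of these sums converge in $L^{\alpha_i}(m_i)$ by dominated convergence. Hence the limit exists, is a statistic of the observed path, and equals the second integral almost surely in model $i$. Localized Fourier coefficients are also used for Gaussian singularity in \cite{castruccio,pillai}.

\begin{lem}
\label{lem:reduction}
If $\alpha_1\ne\alpha$ or $\sup_z\mu_1(z+K)=\infty$, then $P_0\perp P_1$.
\end{lem}

\begin{proof}
Let $Y_z^0$ be the first coordinate of $Y_z$, let $\kappa_z$ be its kernel in \eqref{eq:Y}, and let $s_{i,z}$ be its scale parameter under $P_i$. Then $\kappa_z\to0$ pointwise as $|z|\to\infty$. For large $|z|$, Assumption (A) and \eqref{eq:weight} give $s_{0,z}\asymp1$. If $\alpha_1=\alpha$, then also $s_{1,z}^\alpha\ge c\mu_1(z+K)$.

We can thus choose $z_n\to\infty$ such that $s_{0,z_n}\to s_0\in(0,\infty)$ and $s_{1,z_n}\to s_1\in[0,\infty]$, with $s_1=\infty$ if $\alpha_1=\alpha$. Choose $\theta>0$ for which the two numbers $c_i=\exp\{-(\theta s_i)^{\alpha_i}\}$ differ. The variables $\xi_n=\cos(\theta Y_{z_n}^0)$ satisfy $\E_i\xi_n\to c_i$.

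For fixed $l$, the $P_i$-covariance of $\xi_n$ and $\xi_l$ tends to $0$. To see this, write $\xi_n\xi_l$ as the mean of the two variables $\cos(\theta(Y_{z_n}^0\pm Y_{z_l}^0))$. If $s_i=\infty$, their expectations tend to $0$. If $s_i<\infty$, the $\kappa_{z_n}$ are bounded in $L^{\alpha_i}(m_i)$ and tend to $0$ pointwise. The Brezis--Lieb lemma \cite{brezis} then gives
\begin{align*}
\int\big(|\kappa_{z_n}\pm\kappa_{z_l}|^{\alpha_i}-|\kappa_{z_n}|^{\alpha_i}\big)dm_i\longrightarrow\int|\kappa_{z_l}|^{\alpha_i}dm_i,
\end{align*}
which proves the claim. Along a sufficiently sparse subsequence, the arithmetic means of the $\xi_n$ therefore converge to $c_i$ in $L^2(P_i)$ for both $i$. Hence $P_0\perp P_1$.
\end{proof}

From now on, $\alpha_1=\alpha$ and $\sup_z\mu_i(z+K)<\infty$ for $i=0,1$. Put $n=d+3$ and $D_z=D_{z,n}$. Since $\sigma_n^*(x,r)\le r^{-d}|\sigma|(B(x,r))$, we have $\sup_zD_z<\infty$. Let $\mathcal Z=\{z\in\Z^d:|z|\ge2R_0+8\sqrt d\}$. All constants below are independent of $z\in\mathcal Z$.

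\subsection*{The law of one mollified vector}

Let $\tilde\Theta(u)=\Theta(u)\mathbf 1_{\{|u|\le|z|/2\}}$, and define the auxiliary vector
\begin{align*}
\tilde Y_z=w(z)^{-1/\alpha}\int\big(\tilde\Theta(x-z)+\tilde\Theta(-x-z)\big)\re M_\alpha(dx).
\end{align*}
For every $p$, the kernel of $Y_z-\tilde Y_z$ is at most $C_p|z|^{-p}\min(1,|x|)^\iota$ in modulus, where the last factor is $1$ if $\iota=0$. Hence
\begin{align}
\label{eq:truncation}
\sum_{z\in\mathcal Z}\E_i\min(1,|Y_z-\tilde Y_z|)<\infty,\qquad i=0,1.
\end{align}
The atoms of $\re M_\alpha$ form a Poisson process on $\R\times\R^d$ with intensity $c|a|^{-1-\alpha}da\,m_i(dx)$. The two terms in the kernel of $\tilde Y_z$ have disjoint supports. After rescaling $a$, we see that the L\'evy measure $\Lambda_i$ of $\tilde Y_z$ is the image under $(a,u)\mapsto a(1,u)$ of
\begin{align}
\label{eq:levy}
|a|^{-1-\alpha}da\;\pi_z(u)\mu_i(z+du),\qquad\pi_z(u)=2c|\phi(u)|^\alpha\frac{w(z+u)}{w(z)}\mathbf 1_{\{|u|\le|z|/2\}}.
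\end{align}
Here $\pi_z(u)\le C_p\jb{u}^{-p}$ for every $p$, and $1/\pi_z$ is bounded in $C^n$ on the interior of $4K$. The map $(a,u)\mapsto a(1,u)$ has Jacobian $|a|^d$, so Assumption (A) gives
\begin{align}
\label{eq:levybound}
\Lambda_0(db)\le C|b|^{-d-1-\alpha}db.
\end{align}

Let $k$ be the probability density on $\R^{d+1}$ with $\F k(\theta)=e^{-|\theta|^\alpha}$. It is radially decreasing, and
\begin{align}
\label{eq:k}
k(b)\asymp\jb{b}^{-d-1-\alpha},\qquad k*k\le Ck,\qquad|\nabla k|\le Ck.
\end{align}
The first estimate is classical \cite{blumenthal}, and the second follows from it by scaling. The third follows from $\nabla k(b)=-2\pi b\,\tilde k(b,0,0)$, where $\tilde k$ is the corresponding density on $\R^{d+3}$.

Let $p_i$ be the law of $\tilde Y_z$ in model $i$, and set
\begin{align*}
q_i=k*p_i,\qquad\Delta_z=\int\frac{(q_1-q_0)^2}{q_1+q_0}\,db\le2.
\end{align*}
By \eqref{eq:levybound}, there is a symmetric stable law $p'$ such that $p_0*p'$ is a fixed isotropic $\alpha$-stable law. The laws $p'$ are tight uniformly in $z$, so $k\le Ck*p'$. Therefore
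\begin{align}
\label{eq:q0}
q_0\le Ck*p_0*p'\le Ck.
\end{align}
The next lemma recovers the difference of the L\'evy measures from $q_1-q_0$. It does so by taking a logarithm in a convolution algebra, in the spirit of the Wiener--L\'evy theorem and of \cite{chover}.

\begin{lem}
\label{lem:inverse}
We have $D_z\le C\Delta_z$ for all $z\in\mathcal Z$.
\end{lem}

\begin{proof}
Let $\varepsilon>0$ and $\Delta_z\le\varepsilon^2$. We show that $D_z\le C\varepsilon^2$. Since the $D_z$ are bounded, we may assume that $\varepsilon$ is below a small constant, and in particular that $\varepsilon\le1$.

\emph{Step 1: a Banach algebra.} On $L^1(\R^{d+1})$ consider the equivalent norm
\begin{align*}
\|f\|=\inf\Big\{\varepsilon^{-1}\|f'\|_1+\Big(\int\frac{|f''|^2}k\,db\Big)^{1/2}:f=f'+f''\Big\}.
\end{align*}
It satisfies $\|f\|_1\le\|f\|$, takes the same value on $f$ and $|f|$, and $\|k\|\le1$. By the Cauchy--Schwarz inequality, $|f''*g''|^2\le(k*k)\cdot\big((|f''|^2/k)*(|g''|^2/k)\big)$. Together with \eqref{eq:k}, this gives $\|f*g\|\le C\|f\|\|g\|$, with $C$ independent of $\varepsilon$.

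By \eqref{eq:q0}, $q_1+q_0\le Ck+|q_1-q_0|$. Splitting $q_1-q_0$ according to whether its modulus exceeds $k$ shows that $\|q_1-q_0\|\le C\varepsilon$. In the other direction, \eqref{eq:Phi} gives
\begin{align}
\label{eq:modular}
\|f\|\le C\varepsilon\quad\Longrightarrow\quad\int\Phi(f/k)\,k\,db\le C'\varepsilon^2.
\end{align}

\emph{Step 2: the logarithm.} Write $\F q_i=e^{-\Xi_i}$, so that
\begin{align*}
\Xi_i(\theta)=|\theta|^\alpha+\int(1-\cos(\theta,b))\Lambda_i(db).
\end{align*}
Choose real even Schwartz functions $\kappa_1,\kappa_2$ such that $\F\kappa_1=1$ on $\{|\theta|\le2\}$ and $\F\kappa_2=1$ on the support of $\F\kappa_1$. The function $\Xi_0\F\kappa_2$ is the Fourier transform of
\begin{align*}
J_0(b)=\frac12\int\big(2\kappa_2(b)-\kappa_2(b+y)-\kappa_2(b-y)\big)\big(c|y|^{-d-1-\alpha}dy+\Lambda_0(dy)\big).
\end{align*}
Split the integral at $|y|=\jb{b}/2$ and use \eqref{eq:levybound}. This gives $|J_0|\le Ck$, so $\|J_0\|\le C$. Hence $J=\sum_{l\ge0}\kappa_1*J_0^{*l}/l!$ satisfies $\|J\|\le C$ and $\F J=e^{\Xi_0}\F\kappa_1$.

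The function $f=J*(q_1-q_0)$ has $\|f\|\le C\varepsilon$ and $\F f=(e^{\Xi_0-\Xi_1}-1)\F\kappa_1$. Since $\varepsilon$ is small, the series $\ell=\sum_{l\ge1}(-1)^{l+1}f^{*l}/l$ converges, and
\begin{align*}
\|\ell\|\le C\varepsilon,\qquad\F\ell=\Xi_0-\Xi_1\quad\text{on }\{|\theta|\le2\}.
\end{align*}
Define a continuous linear functional on $C_b^2(\R^{d+1})$ by
\begin{align*}
\mathcal L(F)=\frac12\int\big(F(y)+F(-y)-2F(0)\big)(\Lambda_1-\Lambda_0)(dy).
\end{align*}
It maps $e^{\ii(\theta,\cdot)}$ to $\Xi_0(\theta)-\Xi_1(\theta)$. By Fourier inversion, $\mathcal L(F)=\int F\ell\,dy$ for all Schwartz functions $F$ with spectrum in $\{|\theta|\le2\}$.

\emph{Step 3: compactly supported test functions.} Let $F$ be supported in $B(b,C)$ with $\|F\|_{C^n}\le C$. Its Littlewood--Paley decomposition $F=\sum_{j\ge0}F_j$ converges in $C_b^2$. The term $F_j$ is a Schwartz function with spectrum in $\{|\theta|\le2^{j+1}\}$, and $|F_j(y)|\le C2^{-jn}k(b-y)$. By the homogeneity of stable L\'evy measures,
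\begin{align*}
\mathcal L(F_j)=2^{j\alpha}\mathcal L\big(F_j(2^{-j}\cdot)\big)=2^{j\alpha}\int F_j\ell_j\,dy,\qquad\ell_j=2^{j(d+1)}\ell(2^j\cdot).
\end{align*}
As $k$ is radially decreasing, $\|\ell_j\|\le2^{j(d+1)/2}\|\ell\|$. Since $n>\alpha+(d+1)/2$, we obtain
\begin{align}
\label{eq:lstar}
|\mathcal L(F)|\le C\ell^*(b),\qquad\text{where }\ell^*=\sum_{j\ge0}2^{j(\alpha-n)}k*|\ell_j|\text{ satisfies }\|\ell^*\|\le C\varepsilon.
\end{align}

\emph{Step 4: return to $\sigma$.} Let $u_0\in2K$, $0<r\le1$ and $\psi\in\mathcal B_n$. Put $R=2/r$ and $b=R(1,u_0)$. Fix $\psi_1\in C_c^\infty((-1,1))$ with integral $1$, and define
\begin{align*}
F(a,y)=\psi_1(a-R)\Big(\frac aR\Big)^{1+\alpha}\frac1{\pi_z(y/a)}\,\psi\Big(\frac{y-au_0}{ar}\Big),\qquad(a,y)\in\R\times\R^d,
\end{align*}
with $F=0$ wherever the first or the last factor vanishes. On the support of $F$ we have $a\ge1$, $1\le ar\le3$ and $y/a\in3K$. So $F$ is as in Step 3. By \eqref{eq:levy},
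\begin{align*}
\mathcal L(F)=R^{-1-\alpha}\int\psi\Big(\frac{u-u_0}r\Big)\sigma(z+du).
\end{align*}
Take the supremum over $\psi$ and use $k(b)\asymp R^{-d-1-\alpha}$. This gives $\sigma_n^*(z+u_0,r)\le C\ell^*(b)/k(b)$. The map $(r,u_0)\mapsto b$ is injective, and it transforms $r^{\alpha-1}dr\,du_0$ into $2^\alpha R^{-d-1-\alpha}db\le Ck(b)db$. By \eqref{eq:modular} and \eqref{eq:lstar}, it follows that $D_z\le C\int\Phi(\ell^*/k)\,k\,db\le C\varepsilon^2$.
\end{proof}

\subsection*{A consistent test}

For $z\in\mathcal Z$ put
\begin{align*}
\Omega_z=\frac{q_1-q_0}{q_1+q_0},\qquad F_z=k*\Omega_z.
\end{align*}
Then $|F_z|\le1$, and $F_z^2+|\nabla F_z|^2\le Ck*\Omega_z^2$ by \eqref{eq:k}. Moreover,
\begin{align}
\label{eq:means}
\E_1F_z(\tilde Y_z)-\E_0F_z(\tilde Y_z)=\Delta_z,\qquad\int k*\Omega_z^2\,dp_i=\int\Omega_z^2q_i\,db\le\Delta_z.
\end{align}
For $L\ge1$ and $z\in\Z^d$, let $c_z=\jb{z/L}^{-d-1}$. Define
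\begin{align*}
T_L=\sum_{z\in\mathcal Z}c_zF_z(\tilde Y_z),\qquad\Sigma_L=\E_1T_L-\E_0T_L=\sum_{z\in\mathcal Z}c_z\Delta_z<\infty.
\end{align*}

\begin{lem}
\label{lem:variance}
For $i=0,1$ we have $\Var_iT_L\le C(1+\Sigma_L)$, with $C$ independent of $L$.
\end{lem}

\begin{proof}
\emph{Step 1: crowded frequencies.} Call $x$ \emph{$r$-crowded} if $\mu_1(B(x,r/4))>C_2r^d$, where $C_2$ is a large constant. Put
\begin{align*}
E_z=\int_0^1\mu_1\{x\in z+K:x\text{ is $r$-crowded}\}\,r^{\alpha-1}dr\le C,\qquad z\in\Z^d.
\end{align*}
Let $z\in\mathcal Z$ and $x'\in z+2K$. Testing with a non-negative bump and using Assumption (A) gives
\begin{align*}
\sigma_n^*(x',r)\ge cr^{-d}\mu_1(B(x',r/2))-C.
\end{align*}
Fix $C_2$ large compared with these constants. If $B(x',r/4)$ contains an $r$-crowded point, then $\mu_1(B(x',r/2))>C_2r^d$, and therefore $r^{-d}\mu_1(B(x',r/4))\le C\Phi(\sigma_n^*(x',r))$. Integrate over such $x'$ and then over $r$. Fubini's theorem and Lemma \ref{lem:inverse} give
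\begin{align}
\label{eq:crowded}
E_z\le CD_z\le C\Delta_z,\qquad z\in\mathcal Z.
\end{align}

\emph{Step 2: the Poincar\'e inequality.} The variance of a square integrable function of a Poisson process is at most the integral, with respect to the intensity, of the mean squared change caused by adding one point \cite[Theorem 18.7]{last}. An added atom at frequency $x$ changes $\tilde Y_z$ only if $x=\pm(z+u)$ with $|u|\le|z|/2$. For fixed $x$, the sum of $\jb{u}^{-d-1}$ over these $z$ is bounded. Apply the Cauchy--Schwarz inequality with these weights, and rescale $a$ as in \eqref{eq:levy}. With $p=2d+8$, we get $\Var_iT_L\le C\sum_{z\in\mathcal Z}c_z^2\mathcal V_z$, where
\begin{align*}
\mathcal V_z=\int_\R\int_{|u|\le|z|/2}\int\big|F_z(b+a(1,u))-F_z(b)\big|^2p_i(db)\,\jb{u}^{-p}\mu_i(z+du)\frac{da}{|a|^{1+\alpha}}.
\end{align*}

\emph{Step 3: the bound for $\mathcal V_z$.} Let $|a|\le1$. By the gradient bound and \eqref{eq:k}, the squared difference is at most $Ca^2\jb{u}^{d+5}(k*\Omega_z^2)(b)$. By \eqref{eq:means}, this range contributes at most $C\Delta_z$.

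Let $|a|=1/r>1$. Bound the squared difference by $2F_z(b)^2+2F_z(b+a(1,u))^2$. The first term again contributes at most $C\Delta_z$. For the second term, note that
\begin{align*}
\int F_z(b+y)^2p_i(db)\le I(y):=\int\Omega_z^2(b)q_i(b-y)db\le1.
\end{align*}
By \eqref{eq:k}, the function $I$ varies by at most a constant factor on unit balls, and
\begin{align*}
\int Ik\,dy=\int\Omega_z^2\,(q_i*k)\,db\le C\int\Omega_z^2q_i\,db\le C\Delta_z.
\end{align*}
If $i=1$, the pairs $(a,u)$ for which $z+u$ is $r$-crowded contribute at most $C\sum_{z'\in\Z^d}\jb{z-z'}^{-p}E_{z'}$, because $I\le1$. The remaining part of $\mu_1$ gives mass at most $C_2r^d$ to every ball of radius $r/8$. By Assumption (A), a bound of the same form holds for all of $\mu_0$ in the range of integration. The function $u\mapsto\jb{u}^{-p}I(a(1,u))$ varies by at most a constant factor on such balls. So what remains is bounded by
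\begin{align*}
C\int_{|a|>1}\int_{\R^d}I(a(1,u))\jb{u}^{-p}du\,\frac{da}{|a|^{1+\alpha}}\le C\int Ik\,dy\le C\Delta_z.
\end{align*}
Altogether, $\mathcal V_z\le C\Delta_z+C\sum_{z'}\jb{z-z'}^{-p}E_{z'}$.

Finally, $c_z^2\le c_z\le C\jb{z-z'}^{d+1}c_{z'}$ uniformly in $L\ge1$. Hence $\Var_iT_L\le C\Sigma_L+C\sum_{z'}c_{z'}E_{z'}$. The claim follows from \eqref{eq:crowded}, since $\Z^d\setminus\mathcal Z$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By Lemma \ref{lem:reduction}, it remains to treat the case in which $\alpha_1=\alpha$, $\sup_z\mu_1(z+K)<\infty$ and $\D(\sigma)=\infty$. Each $D_z$ is finite, so Lemmas \ref{lem:max}(ii) and \ref{lem:inverse} give $\sum_{z\in\mathcal Z}\Delta_z=\infty$. Hence $\Sigma_L\to\infty$ as $L\to\infty$.

The statistic $T_L'=\sum_{z\in\mathcal Z}c_zF_z(Y_z)$ is a function of the observed path. The $F_z$ are uniformly bounded and uniformly Lipschitz, so $\sup_L\E_i|T_L'-T_L|<\infty$ by \eqref{eq:truncation}. Consider the events
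\begin{align*}
A_L=\{T_L'>\E_0T_L+\Sigma_L/2\}.
\end{align*}
Lemma \ref{lem:variance} and the inequalities of Chebyshev and Markov give $P_0(A_L)\to0$ and $P_1(A_L)\to1$. Therefore $P_0\perp P_1$.
\end{proof}

\end{document}
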